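# Finite-Sample Landscapes of Single-Index Models in Gaussian Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the empirical objective of an M-estimator for a single-index model with $p$ Gaussian covariates. The population objective is assumed to have a degenerate saddle of order $l\ge3$ on the equator, the set of directions orthogonal to the index. For smooth objectives that satisfy an explicit stability condition, and polynomial sample sizes $n\ge p\,\mathrm{polylog}\,p$, we determine the empirical landscape near the equator. It reduces to a function of one variable: the population objective plus $\sqrt{p/n}$ times the size of the gradient noise.

For even $l$, two Hermite coefficients of that noise decide between two outcomes, apart from one boundary case. Either the equator has no spurious optimum at any of these sample sizes, or it has one until $n\approx p^{l-1}$. In the second case, under a further orthogonality condition, full-batch gradient flow from a random start is trapped for all time. This happens even for links of generative exponent one.

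Without the stability condition, we prove that for bounded links of generative exponent $k\ge3$, every smooth non-affine objective has a spurious optimum when $p^{1+\eta}\le n\le p^{k-1-\eta}$. The exponent $k-1$ is sharp for even $k$.

**Keywords:** Single-index models, empirical risk landscapes, non-convex optimization, data reuse.

## 1. Introduction

We observe $n$ independent samples from the model
$$x_i\sim\mathcal N(0,I_p),\qquad z_i=\langle u^\star,x_i\rangle,\qquad y_i=g(z_i)+\sigma\xi_i,\qquad \xi_i\sim\mathcal N(0,1),$$
where $u^\star$ is an unknown unit vector and $\xi_i$ is independent of $x_i$. A standard estimator maximizes
$$\hat F(u)=\frac1n\sum_{i=1}^n\psi(y_i,\langle u,x_i\rangle)\qquad\text{over }u\in\mathbb S^{p-1}.\tag{1}$$
We call $\psi$ the *gain*. Least squares with an activation $h$ has $\psi=-\frac12(y-h(t))^2$. Correlation with a transformed response has $\psi=T(y)h(t)$.

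Dudeja and Hsu (2018) computed population objectives of this kind and found degenerate critical points on the equator $\{\langle u,u^\star\rangle=0\}$. They attributed their superlinear sample complexity to these points and proposed transforming the response to remove them. An algorithm, however, optimizes the empirical objective, and three gaps remain.

1. Uniform convergence transfers nondegenerate critical points from the population to the sample. It does not say what becomes of degenerate ones.
2. The sharp threshold $p^{l-1}$ is known for one-pass stochastic gradient descent, but the proof needs a fresh sample at every step.
3. Suitably designed procedures that reuse samples beat this threshold. We know of no criterion for when plain ascent on (1) does so.

Our contributions are as follows. All concern polynomial sample sizes $n\ge p\,\mathrm{polylog}\,p$, and the first three require a *stable* gain (Assumption 3).

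1. Theorem 2 reduces the empirical landscape near the equator to an explicit function of one variable.
2. Theorem 3 says when that landscape has a spurious maximum. The answer is decided by the second moment of $\psi'$, which the population objective does not determine.
3. Theorem 5 gives the threshold $p^{l-1}$, up to logarithms, for full-batch gradient flow under an orthogonality condition. The lower bound holds for unlimited training time.
4. Theorem 7 drops stability. For bounded links of generative exponent $k\ge3$, no smooth non-affine gain removes spurious maxima between $p^{1+\eta}$ and $p^{k-1-\eta}$ samples. This covers every bounded transformation of the response.

Corollary 6 gives two examples. A sigmoid neuron fitted by least squares to the Hermite link $H_5$ is trapped until $n\approx p^4$, although linearly many samples suffice for other efficient methods. At low noise, a softplus neuron fitted by correlation to $\pm H_4$ is trapped until $n\approx p^3$, yet it learns the more degenerate link $\pm H_6$ from $p\,\mathrm{polylog}\,p$ samples.

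Our assumptions exclude ReLU, and also the polynomial and profiled objectives of Dudeja and Hsu. We make no claim for $n=O(p)$.

### 1.1. Related Work

**Fresh samples:** Ben Arous et al. (2021) named $l$ the information exponent and proved the threshold $p^{l-1}$ for online SGD. Barzilai and Shamir (2026) extend the lower bound to standard one-pass SGD on more general architectures. Damian et al. (2024) define the *generative exponent*, the least $k\ge1$ with $\mathbb E[H_k(z)\mid y]\not\equiv0$. They show that order $p^{\max(1,k/2)}$ samples suffice in polynomial time, with matching statistical-query and low-degree bounds.

**Reused samples:** Dandi et al. (2024), Lee et al. (2024) and Arnaboldi et al. (2024) show that reusing a batch implicitly transforms the response, which can overcome the information exponent. Kovačević et al. (2026) separate full-batch from one-pass descent for quadratic-type activations. Our positive results are a landscape counterpart of this effect, and our negative results show where it stops. The threshold $p^{l-1}$ parallels the one for local dynamics in tensor PCA (Ben Arous et al., 2020).

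**Empirical landscapes:** Mei et al. (2018) treat nondegenerate population objectives. Maillard et al. (2020, 2026), Montanari and Saeed (2026) and Montanari and Zhou (2026) study landscapes for $n$ proportional to $p$. For larger $n$, the traps we find have vanishing width and must be located to accuracy near $p^{-1/2}$.

**Techniques:** Our stability condition is the analogue of topological trivialization in spherical spin glasses (Fyodorov, 2015; Belius et al., 2022). Lemma 9 adapts the volume argument of Huang and Sellke (2023) to empirical objectives. The last step in the proof of Theorem 7 is a Stein-kernel version of the Sudakov–Fernique inequality, as in Nourdin et al. (2014).

### 1.2. Assumptions

Let $(y,z)$ be a copy of $(y_1,z_1)$, and let $t\sim\mathcal N(0,1)$ be independent of it. Primes on $\psi$ denote derivatives in $t$.

**Assumption 1 (Link)** *The link $g$ grows at most polynomially, and $\sigma>0$.*

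**Assumption 2 (Smoothness)** *The gain is $C^\infty$ in $t$. Each of $|\psi(y,0)|$, $|\psi'(y,0)|$ and $\sup_t|\partial_t^j\psi(y,t)|$, $j\ge2$, is bounded by a polynomial in $|y|$.*

**Assumption 3 (Stability)** $\alpha:=\mathbb E\,\psi'(y,t)^2>\beta:=\mathbb E\,\psi''(y,t)^2$.

Write $m=\langle u,u^\star\rangle$, and let $H_j$ be the normalized Hermite polynomials. The population objective is
$$\rho(m)=\mathbb E\,\psi\big(y,mz+\sqrt{1-m^2}\,t\big)=\sum_{j\ge0}\mathbb E[\psi(y,t)H_j(z)H_j(t)]\,m^j.\tag{2}$$

**Assumption 4 (Degeneracy)** *$\rho(m)=\rho(0)+am^l+O(|m|^{l+1})$, with $l\ge3$ and $a>0$.*

This forces $\beta>0$. For odd $l$, the sign of $a$ is a convention, since $u^\star$ may be replaced by $-u^\star$.

**Remark 1** For $\psi=T(y)h(t)$, stability reads $\mathbb Eh''^2<\mathbb Eh'^2$. In the notation of Dudeja and Hsu, the fitted activation has $R^2/\mu<1$. The sigmoid and the softplus satisfy $|h''|<h'$ pointwise.

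### 1.3. Notation

**Asymptotics:** We fix $g,\sigma,\psi$, let $p\to\infty$, and put $\varepsilon=\sqrt{p/n}$. Throughout,
$$p\log^{C_0}p\le n\le p^{C_1},$$
where $C_1$ is any constant and $C_0$ is a sufficiently large one. The letters $c,C$ denote positive constants. The letter $B$ denotes a power of $\log p$ whose exponent does not depend on $C_0$, so $B\varepsilon\to0$. All three may change from line to line. "With high probability" means $1-o(1)$.

**Geometry:** We write $u=mu^\star+\sqrt{1-m^2}\,w$ with $w$ on the equator. A *slice* is a set on which $m$ is constant. The *band* is $\{|m|\le\delta\}$, for a small constant $\delta>0$. The operators $\operatorname{grad}$ and $\operatorname{Hess}$ are Riemannian. A point is *second-order stationary* if $\operatorname{grad}\hat F=0$ and $\operatorname{Hess}\hat F\preceq0$ there.

**Outline:** Section 2 describes the landscape, Section 3 treats gradient flow, and Section 4 treats gains that need not be stable. Proofs are in the appendices.

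## 2. Landscape of the Empirical Objective

Define the *noise profile*
$$V(m)=\Big((1-m^2)\,\mathbb E\,\psi'\big(y,mz+\sqrt{1-m^2}\,t\big)^2\Big)^{1/2}.$$

**Theorem 2** *Under Assumptions 1–4, the following holds with high probability. On every slice of the band, $\hat F$ has exactly two critical points: a nondegenerate maximum $\hat w_m$ and a nondegenerate minimum. The maximum value is*
$$M(m)=\rho(m)+\varepsilon N(m),\qquad\text{where }\|N-V\|_{C^2[-\delta,\delta]}=o(1).$$

Local maxima of $\hat F$ inside the band therefore correspond exactly to local maxima of $M$. Since $\rho$ is flat at $0$, the second term controls the shape of $M$ there, however small $\varepsilon$ is. Expanding as in (2),
$$V(m)^2=\alpha(1-m^2)(1+b_1m+b_2m^2+\cdots),\qquad b_j=\frac{\mathbb E[\psi'(y,t)^2H_j(z)H_j(t)]}{\alpha}.$$
Thus $V'(0)=\sqrt\alpha\,b_1/2$, and $V''(0)=\sqrt\alpha\,(b_2-1)$ when $b_1=0$.

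**Theorem 3** *Under Assumptions 1–4, the following statements hold with high probability.*

*(a) The band contains no second-order stationary point in each of these cases:*

- *(i) $l$ is even, and $b_1\ne0$ or $b_2>1$;*
- *(ii) $l$ is odd and $b_1>0$;*
- *(iii) $l$ is even and $n/p^{l-1}\to\infty$.*

*(b) Suppose $b_1=0$, $b_2<1$ and $n\le p^{l-1}/\log^{C_0}p$. If $l=3$, suppose also that $\mathbb E[z\mid y]=0$. Then $\hat F$ has a nondegenerate local maximum with $|m|\le B(\varepsilon+p^{-1/2})$.*

For even $l$, this locates the threshold up to logarithms in every case except $(b_1,b_2)=(0,1)$.

**Remark 4 (Recovery)** By (3) below, every critical point satisfies $\sqrt{1-m^2}\,|\rho'(m)|\le C\varepsilon$. If $0$ is the only zero of $\rho'$ in $[-1,1]$, every critical point outside the band is therefore within $C\sqrt{p/n}$ of $\pm u^\star$. Suppose also that $\psi$ is analytic in $t$. By the Łojasiewicz and center-stable manifold theorems, gradient flow from a random start then converges almost surely to a second-order stationary point. In case (a) it recovers the index.

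## 3. Full-Batch Gradient Flow

Consider $\dot u=\operatorname{grad}\hat F(u)$, with $u(0)$ uniform on the sphere. Let $t,t'$ be standard Gaussians with correlation $q$, independent of $(y,z)$, and define
$$K(q)=\mathbb E[z\,\psi''(y,t)\,\psi'(y,t')].$$
Integration by parts gives $K(1)=\alpha b_1/2$. We have $K\equiv0$ whenever $\mathbb E[z\mid y]=0$. For least squares and for $\psi=yh(t)$, it is enough that $\mathbb E[yz]=\mathbb E[y^2z]=0$.

**Theorem 5** *Suppose Assumptions 1–4 hold and $K\equiv0$. With high probability:*

*(a) Under the hypotheses of Theorem 3(b), the flow satisfies $|m|\le B(\varepsilon+p^{-1/2})$ at all times and converges to a local maximum.*

*(b) Let $n\ge p^{l-1}\log^{C_0}p$, and for odd $l$ condition on $m(0)>0$. Then the flow leaves the band and never returns.*

The trap has width about $\varepsilon^{1/(l-2)}$, which can be close to $p^{-1/2}$. The proof has three steps.

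1. The flow constrained to the equator converges exponentially fast (Lemma 10).
2. Along that trajectory, the force toward $u^\star$ is of order $\varepsilon+p^{-1/2}$ up to logarithms, although the trajectory depends on all the data (Lemma 11).
3. The true flow stays close to the constrained one.

**Corollary 6** *Let $g=\pm H_l$, with the sign chosen so that $a>0$.*

1. *Let $l\ge5$ be odd, $h(t)=1/(1+e^{-t})$ and $\psi=-\frac12(y-h(t))^2$. Then both parts of Theorem 5 apply.*
2. *Let $l\ge4$ be even, $h(t)=\log(1+e^t)$ and $\psi=yh(t)$. Put*
$$c_h=\frac{\mathbb Eh'(t)^2}{\mathbb E[(t^2-1)h'(t)^2]}\approx4.70.$$
*If $l<c_h(1+\sigma^2)$, both parts of Theorem 5 apply. If $l>c_h(1+\sigma^2)$, then for every $n$ in our range the flow converges with high probability to within $C\sqrt{p/n}$ of $\pm u^\star$.*

These links have generative exponent $1$ in part 1 and $2$ in part 2 (Damian et al., 2024). Neither the generative nor the information exponent therefore determines the behavior of full-batch flow. In part 2, raising the noise level past a constant changes the threshold from nearly $p$ to nearly $p^{l-1}$.

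## 4. Gains That Need Not Be Stable

Without stability, the equator may carry many critical points. We can still exhibit a barrier around it.

**Theorem 7** *Let $g$ be bounded, $\sigma>0$, and the generative exponent $k\ge3$. Let $\psi$ satisfy Assumption 2 with $\beta>0$. Fix $\eta>0$ and suppose $p^{1+\eta}\le n\le p^{k-1-\eta}$. With high probability, $\hat F$ has a local maximum with $|m|\le p^{-1/2+\eta/(4k)}$.*

**Remark 8 (Sharpness)** For even $k$, take $\psi=\pm\operatorname{sign}(\mathbb E[H_k(z)\mid y])\log(1+e^t)$. This gain is stable, and one choice of sign gives $l=k$ and $a>0$ (see Appendix B.2). Theorem 3(a)(iii) then clears the band once $n\gg p^{k-1}$. So the best objective of the form (1) is cleared at exponent $k-1$, while polynomial-time estimation needs only exponent $k/2$.

## 5. Conclusion and Future Work

Near a degenerate saddle, a stable empirical objective is shaped by its gradient noise. That noise can remove the saddle at nearly linear sample size, or turn it into a trap that lasts until $n\approx p^{l-1}$.

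Two cases remain open. When $l=3$, $b_1=0$ and $\mathbb E[z\mid y]\not\equiv0$, our bound on the force is as large as the trap. For unstable gains, Theorem 7 does not show that a random start reaches the trap.

## Appendix A. Missing Proofs from Section 2

In Appendices A and B we multiply $\psi$ by the indicator of $\{|z|,|\xi|\le\log p\}$ and regard $Y=(y,z)$ as the label. With high probability this leaves $\hat F$ unchanged. It changes each population quantity by less than any power of $1/p$, and we suppress these changes. "With overwhelming probability" (w.o.p.) means $1-e^{-cp}$.

Put $G=(\hat F-\mathbb E\hat F)/\varepsilon$. Apply Lemma 12 to $\psi$, $\psi'\langle v,x\rangle$ and $\psi''\langle v,x\rangle^2$. It shows that w.o.p., on the unit ball,
$$|G|+\|\nabla G\|+\|\nabla^2G\|\le C,\qquad\|\nabla^2G(u)-\nabla^2G(u')\|\le C\|u-u'\|^{1/2}+o(1).\tag{3}$$
The same bounds follow for Riemannian derivatives, and for derivatives in the coordinates $(m,w)$ when $|m|\le1/2$.

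### A.1. One slice

**Lemma 9** *Fix $|m|\le1/2$ and let $\varphi(Y,t)=\psi(y,mz+\sqrt{1-m^2}\,t)$. Suppose $\alpha_m:=\mathbb E\varphi'^2>\beta_m:=\mathbb E\varphi''^2>0$. There is $\kappa>0$ such that for every $\eta>0$ there is $\gamma>0$ with the following property. W.o.p., every $w$ with $\|\operatorname{grad}_wG(m,w)\|\le\gamma$ satisfies, for one choice of sign,*
$$|G(m,w)\mp\sqrt{\alpha_m}|\le\eta,\qquad\pm\operatorname{Hess}_wG(m,w)\preceq-\kappa I.$$

**Proof** We drop $m$ from the notation and put $D=p-2$. Let $t_i=\langle w,x_i\rangle$, and let $\tilde x_i\in\mathbb R^D$ be the part of $x_i$ orthogonal to $w$ and $u^\star$. Then $\operatorname{Hess}G=W-\lambda I$, and
$$\operatorname{grad}G=\frac{\sum_i\varphi_i'\tilde x_i}{\sqrt{np}},\qquad W=\frac{\sum_i\varphi_i''(\tilde x_i\tilde x_i^\top-I)}{\sqrt{np}},\qquad\lambda=\frac{\sum_i(t_i\varphi_i'-\varphi_i'')}{\sqrt{np}}.$$
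By Lemma 12, $\lambda$ and $W$ are also bounded and have the modulus of continuity in (3).

Let $\lambda_\star=(\alpha+\beta)/\sqrt\alpha$ and $\kappa=(\lambda_\star-2\sqrt\beta)/2>0$. Call $w$ *$\eta$-typical* if $\|W\|\le2\sqrt\beta+\eta$ and $(G,\lambda)$ is within $\eta$ of $\pm(\sqrt\alpha,\lambda_\star)$. For $\eta\le\kappa/2$, such points satisfy the conclusion.

*Step 1: one point.* Put $\Delta(w)=\det((\operatorname{Hess}G)^2+\nu^2I)^{1/2}$. Let $E_r(w)$ be the event that $\|\operatorname{grad}G(w)\|\le r$, that $|G|,|\lambda|,\|W\|\le C$ at $w$, and that $w$ is not $\eta/2$-typical. We claim there is $c_0>0$ such that, for all small $\nu$, fixed $r\le1$ and large $p$,
$$\mathbb E[\Delta(w)\mathbf 1_{E_r(w)}]\le r^De^{-c_0p}.\tag{4}$$

Since $\Delta\le C^p$ on $E_r$, we may discard events of probability $e^{-\omega(p)}$. By Bernstein's inequality, we may thus assume that the empirical means of $\varphi'^2$ and $\varphi''^2$ are $\alpha+o(1)$ and $\beta+o(1)$.

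Condition on $(Y_i,t_i)_i$, which fixes $G$ and $\lambda$. The gradient is Gaussian with covariance $(\alpha+o(1))I/p$. It has norm at most $r$ with probability at most $r^D(e/\alpha)^{p/2}e^{o(p)}$.

Condition also on the gradient. By Lemma 13, $\|W\|>2\sqrt\beta+\eta/2$ has probability at most $e^{-c_1p}$, and we may assume $\Delta\le e^{p\Phi_\nu(\lambda)+o(p)}$. Here $\Phi_\nu(\lambda)$ is the integral of $\frac12\log((\lambda-x)^2+\nu^2)$ against the semicircle law of variance $\beta$.

Integration by parts gives $\operatorname{Var}(t\varphi'-\varphi'')=\alpha+\beta$ and $\operatorname{Cov}(\varphi,t\varphi'-\varphi'')=\alpha$. For fixed $\theta_1,\theta_2$, since $B\varepsilon\to0$,
$$p^{-1}\log\mathbb Ee^{p(\theta_1G+\theta_2\lambda)}\to\tfrac12\operatorname{Var}\big(\theta_1\varphi+\theta_2(t\varphi'-\varphi'')\big).$$
So $(G,\lambda)$ obeys a large deviation upper bound at speed $p$, with rate at least
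$$\frac{\lambda^2}{2(\alpha+\beta)}+c\Big(G-\frac{\alpha\lambda}{\alpha+\beta}\Big)^2.$$

As $\nu\downarrow0$, $\Phi_\nu\to\Phi_0$ uniformly on compact sets by Dini's theorem. Hence (4) follows if the even function
$$\Sigma(\lambda)=\tfrac12-\tfrac12\log\alpha-\frac{\lambda^2}{2(\alpha+\beta)}+\Phi_0(\lambda)$$
is nonpositive and vanishes only at $\pm\lambda_\star$. On $(0,2\sqrt\beta]$ we have $\Sigma'=\lambda/(2\beta)-\lambda/(\alpha+\beta)>0$. For $\lambda=s+\beta/s$ with $s\ge\sqrt\beta$,
$$\Phi_0(\lambda)=\log s+\frac{\beta}{2s^2},\qquad\Sigma'(\lambda)=\frac{\alpha-s^2}{s(\alpha+\beta)}.$$
The unique maximum on $[0,\infty)$ is at $s=\sqrt\alpha$, where $\lambda=\lambda_\star$ and $\Sigma=0$. This proves (4).

*Step 2: volume.* Fix a small $\nu<c_0/8$, then a small $r$, and put $\gamma=\nu r/2$. Work on the event that the regularity bounds hold. Suppose $w_0$ has gradient norm at most $\gamma$ and is not $\eta$-typical. With $H=\operatorname{Hess}G(w_0)$, consider the points
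$$w=\sqrt{1-\|v\|^2}\,w_0+v,\qquad v\text{ tangent at }w_0,\quad v^\top(H^2+\nu^2I)v\le r^2.$$
Here $\|v\|\le r/\nu$, so Taylor's theorem gives
$$\|\operatorname{grad}G(w)\|\le\gamma+r+\big(C\sqrt{r/\nu}+o(1)\big)r/\nu\le(1+\nu)r.$$
By continuity, these points are not $\eta/2$-typical and satisfy $\Delta(w)\ge e^{-\nu p}\Delta(w_0)$. They fill a fraction at least $r^D/(p\Delta(w_0))$ of the sphere. The spherical average of $\Delta\mathbf 1_{E_{(1+\nu)r}}$ is therefore at least $r^De^{-\nu p}/p$. By (4) and Markov's inequality, this has probability at most $e^{-c_0p/2}$. ∎

**Proof of Theorem 2** Apply Lemma 9 at $m=0$. By (3), for $|m|\le\delta$ the gradient and Hessian of $G(m,\cdot)$ are within $C\sqrt\delta+o(1)$ of those of $G(0,\cdot)$. For small $\delta$, every critical point on every slice therefore has Hessian $\preceq-\kappa/2$ or $\succeq\kappa/2$.

Under gradient ascent, the basins of the maxima are disjoint open sets. They cover the slice minus finitely many minima, which is connected. So there is one maximum, and likewise one minimum.

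By the implicit function theorem, $\hat w_m$ is $C$-Lipschitz, and $N(m)=G(m,\hat w_m)$ satisfies
$$N'=\partial_mG,\qquad N''=\partial_m^2G-\big\langle\partial_m\operatorname{grad}_wG,\ (\operatorname{Hess}_wG)^{-1}\partial_m\operatorname{grad}_wG\big\rangle.\tag{5}$$
So $N''$ is bounded and has the modulus of continuity in (3). For each fixed small $m$ we have $\alpha_m>\beta_m>0$, and Lemma 9 gives $N(m)\to\sqrt{\alpha_m}=V(m)$. Finite differences on a fixed fine grid now give convergence in $C^2$. ∎

### A.2. The force at the equator

Let $w(\tau)$ solve $\dot w=\operatorname{grad}_wG(0,w)$, from a uniform point on the equator independent of the data. Let $R(\tau,s)$ be the derivative of the flow map from time $s$ to time $\tau$, composed with the tangent projection at $w(s)$.

**Lemma 10** *W.o.p., for all $0\le s\le\tau$, we have $\|w(s)-\hat w_0\|\le Ce^{-cs}$ and $\|R(\tau,s)\|\le Ce^{-c(\tau-s)}$.*

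**Proof** By Bernstein's inequality, $G(0,w(0))\ge-\sqrt\alpha/2$ w.o.p. The value increases and is bounded. So for any fixed $\gamma'>0$, the gradient norm falls below $\gamma'$ within a constant time. At that moment Lemma 9 applies with the positive sign. By (3), the Hessian is $\preceq-\kappa/2$ on a ball of fixed radius around that point.

For small $\gamma'$, the flow stays in this ball and converges exponentially to $\hat w_0$. The linearized flow grows at rate at most $C$ before this time, and contracts at rate $\kappa/2$ afterwards. ∎

The force toward $u^\star$ along this trajectory is
$$f(\tau)=\partial_mG(0,w(\tau))=\frac1{\sqrt{np}}\sum_iz_i\psi'(y_i,\langle w(\tau),x_i\rangle).$$

**Lemma 11** *There is an event $\mathcal E$ of high probability such that, for each $\tau\le T_\star:=\log^2p$,*
$$\mathbb E[|f(\tau)|\mathbf 1_{\mathcal E}]\le B(\varepsilon+p^{-1/2})+C\,\mathbb E\Big[\mathbf 1_{\mathcal E}\int_0^\tau e^{-c(\tau-s)}\big|K(\langle w(s),w(\tau)\rangle)\big|\,ds\Big].$$
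*If $\mathbb E[z\mid y]=0$, the right side may be replaced by $Bp^{-1/2}$.*

**Proof** Here $x_i$ denotes the part of the covariate orthogonal to $u^\star$, and $X$ is the matrix with rows $x_i$. It is independent of the labels.

Suppose first that $\mathbb E[z\mid y]=0$, and use the untruncated gain. The trajectory is a function of $X$, $(y_i)$ and $w(0)$. Given these, the $z_i$ are independent and centered. Since $\sum_i\langle w,x_i\rangle^2\le\|X\|^2$, we get $\mathbb Ef(\tau)^2\le B/p$.

In general, let $\mathcal E$ be the w.o.p. event on which $\|X\|\le2\sqrt n$ and (3), Lemma 10 and the uses of Lemma 12 below all hold. Put $\mu(Y)=z\,\mathbb E_t\psi'(y,t)$, and let $S(Y,t)$ solve Stein's equation
$$tS-S'=z\psi'(y,t)-\mu(Y).$$
The standard solution satisfies $|S|,|S'|,|S''|\le2|z|\sup_t|\psi''|$ (Chen et al., 2011, Lemma 2.4). Since $\mathbb E\mu=\rho'(0)=0$, the sum $\sum_i\mu(Y_i)$ is $O(\sqrt n)$ in $L^2$.

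Let $t_i=\langle w(\tau),x_i\rangle$ and $S_i=S(Y_i,t_i)$, and define the vector field $U(X)$ by $U_i=S_i\,w(\tau)$. Differentiating the flow gives
$$\frac{\partial w(\tau)}{\partial x_i}=\frac1{\sqrt{np}}\int_0^\tau R(\tau,s)\big(\psi'_{i,s}I+\psi''_{i,s}\,x_iw(s)^\top\big)\,ds,$$
where the subscript $(i,s)$ means evaluation at $(y_i,\langle w(s),x_i\rangle)$. Therefore
$$\sum_i(t_iS_i-S_i')=\big[\langle X,U\rangle-\operatorname{div}U\big]+\frac1{\sqrt{np}}\int_0^\tau\mathcal T(s)\,ds,\tag{6}$$
where, with $R=R(\tau,s)$ and $q=\langle w(s),w(\tau)\rangle$,
$$\mathcal T(s)=\sum_i\Big[S_i\psi'_{i,s}\operatorname{tr}R+qS_i'\psi''_{i,s}\,x_i^\top Rx_i+S_i'\psi'_{i,s}\,x_i^\top Rw(\tau)+S_i\psi''_{i,s}\,w(s)^\top Rx_i\Big].$$

*The bracket in (6).* We use the Gaussian divergence inequality
$$\mathbb E(\langle X,U\rangle-\operatorname{div}U)^2\le\mathbb E\|U\|^2+\mathbb E\|\nabla U\|_F^2.$$
On $\mathcal E$, both $\|U\|^2$ and the squared Frobenius norm of the derivative at fixed $w$ are at most $Bn$. The derivative of $X\mapsto w(\tau)$ has rank at most $p$ and norm at most $B/\sqrt p$. The derivative of $w\mapsto U$ has norm at most $B\sqrt n$. Hence $\|\nabla U\|_F^2\le Bn$ on $\mathcal E$.

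To handle $\mathcal E^c$, multiply $U$ by a cutoff with Lipschitz constant $\mathrm{poly}(p)$. Choose it equal to one near $\mathcal E$, and zero unless $\|X\|\le4\sqrt n$ and $\sup_w\|\operatorname{Hess}_wG(0,w)\|\le2C$. On its support, $U$ and $\nabla U$ are at most $e^{C\log^2p}$, so $\mathcal E^c$ contributes $o(1)$. The bracket, restricted to $\mathcal E$, is thus at most $B\sqrt n$ in $L^2$.

*The integral in (6).* On $\mathcal E$, the last two sums in $\mathcal T(s)$ are at most $Bn\|R\|$ by Cauchy–Schwarz. For the first two, apply Lemma 12 uniformly over the pair $(w(s),w(\tau))$. It replaces $\sum_iS_i\psi'_{i,s}$ and $\sum_iS_i'\psi''_{i,s}x_ix_i^\top$ by their expectations, with error $C\sqrt{np}$ in operator norm. The second expectation is $n\,\mathbb E[S'\psi'']\,I$ plus a matrix of rank at most two and norm $O(n)$. So
$$\mathcal T(s)=n\operatorname{tr}R\cdot\mathbb E\big[S(Y,t)\psi'(y,t')+qS'(Y,t)\psi''(y,t')\big]+O\big(B\|R\|(n+p\sqrt{np})\big).$$

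Differentiating Stein's equation gives $z\psi''=S+tS'-S''$. Integration by parts gives $\mathbb E[(tS'-S'')\psi'(y,t')]=q\,\mathbb E[S'\psi''(y,t')]$. The expectation in the last display is therefore exactly $K(q)$. Divide (6) by $\sqrt{np}$, and use $|\operatorname{tr}R|\le p\|R\|$ and Lemma 10. ∎

### A.3. Proof of Theorem 3

**Part (a).** At a second-order stationary point in the band, $w=\hat w_m$, $M'(m)=0$ and $M''(m)\le0$. In case (ii), $\rho'\ge0$ and $N'>0$ on a sufficiently narrow band, so there is no such point.

Let $l$ be even. Then $\rho''(m)\ge cm^{l-2}$, so $M''(m)\le0$ forces $|m|\le C\varepsilon^{1/(l-2)}$. Hence $|\rho'(m)|\le C\varepsilon|m|$, and $M'(m)=0$ gives
$$|N'(0)|\le C\varepsilon^{1/(l-2)},\qquad N''(m)\le0.\tag{7}$$
If $b_1\ne0$, the first inequality contradicts Theorem 2. If $b_1=0$ and $b_2>1$, the second does. This proves (i).

For (iii), use the untruncated gain and condition on the $y_i$ and the covariates orthogonal to $u^\star$. This fixes $\hat w_0$, and
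$$\sqrt{np}\,N'(0)=\sum_iz_i\psi'(y_i,\langle\hat w_0,x_i\rangle)$$
is a sum of independent variables. Apply Lemma 12 to $\min(\psi'^2,1)\mathbf 1_{|y|\le C}$. It shows that at least $cn$ indices have $|y_i|\le C$ and a coefficient of size at least $c$. For these, $z_i$ has a bounded conditional density, because $\sigma>0$.

By the Kolmogorov–Rogozin inequality (Rogozin, 1961), such a sum lies in a given interval of length $L$ with probability at most $C(1+L)/\sqrt n$. When $n/p^{l-1}\to\infty$, (7) confines it to an interval of length $o(\sqrt n)$. This has probability $o(1)$.

**Part (b).** Since $K(1)=0$,
$$|K(\langle w(s),w(\tau)\rangle)|\le C\|w(s)-w(\tau)\|\le Ce^{-cs}.$$
So the integral in Lemma 11 is negligible at $\tau=T_\star$. Also $|N'(0)-f(T_\star)|\le Ce^{-cT_\star}$. By Markov's inequality, $|N'(0)|\le\theta$ with high probability, where
$$\theta=B(\varepsilon+p^{-1/2})\ \text{ if }l\ge4,\qquad\theta=Bp^{-1/2}\ \text{ if }l=3.$$
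For large $C_0$, our range of $n$ gives
$$(\theta\log p)^{l-2}=o(\varepsilon).\tag{8}$$
On $|m|\le\theta\log p$ we then have $M''/\varepsilon=V''(0)+o(1)\le-c$, while $|M'(0)|/\varepsilon\le\theta$. So $M$ has a nondegenerate local maximum with $|m|\le C\theta$. ∎

## Appendix B. Missing Proofs from Section 3

### B.1. Proof of Theorem 5

Rescale time so that $\dot u=\operatorname{grad}\hat F/\varepsilon$. Start $w(\tau)$ at the normalized projection of $u(0)$ onto the equator. On the full sphere,
$$\dot u=\operatorname{grad}G(u)+O(|m|^{l-1}/\varepsilon),\qquad\dot w=\operatorname{grad}G(w)-f(\tau)u^\star.$$

**Part (a).** Let $d(\tau)$ be the geodesic distance between $u(\tau)$ and $w(\tau)$, so that $|m|\le d$. Enlarge the factor $B$ in $\theta$. By Lemmas 10 and 11 and Markov's inequality, with high probability
$$d(0)\le\theta,\qquad\int_0^{T_\star}|f|\le\theta,\qquad\sup_{\tau\ge T_\star}|f(\tau)|\le\theta.$$

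The full Hessian of $G$ at $\hat w_0$ is bounded, and its equatorial block is $\preceq-\kappa/2$. By (5), its Schur complement is $N''(0)\le-c$. So it is $\preceq-cI$, and by (3) this persists on a ball of fixed radius. By Lemma 10, $w(\tau)$ stays in the inner half of this ball after a constant time $T$.

While $d\le\theta\log p$, the population term is $o(d)$ by (8). Hence
$$\dot d\le Cd+|f|\quad(\tau\le T),\qquad\dot d\le-cd+|f|\quad(\tau\ge T).$$
Grönwall's inequality gives $d\le C\theta$. The provisional bound $d\le\theta\log p$ is therefore never violated.

Eventually $u(\tau)$ stays within $C\theta$ of $\hat w_0$. There $\hat F$ is strongly concave, so the flow converges to its local maximum.

**Part (b).** With high probability $|m(0)|\ge m_1:=p^{-1/2}/\log p$. We treat $m(0)>0$; for even $l$ the other sign is identical. Since $\varepsilon\le p^{-1/2}$, Lemma 11 gives a time $\tau_0=1/B$ such that $\int_0^{\tau_0}|f|\le m_1/20$ with high probability.

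Write the true flow as $(m,\tilde w)$, and let $\bar m(\tau)=\sup_{s\le\tau}|m(s)|$. Its equations are
$$\dot m=(1-m^2)\big(\rho'(m)/\varepsilon+\partial_mG\big),\qquad\dot{\tilde w}=(1-m^2)^{-1}\operatorname{grad}_wG.$$
Up to time $\tau_0$, and while in the band, Grönwall's inequality gives $\|\tilde w-w\|\le C\bar m$. Hence $|\partial_mG|\le|f|+C\bar m$. Over any subinterval of $[0,\tau]$, this term changes $m$ by at most $\bar m(\tau)/10$.

Since $\rho'\ge0$ on $[0,\delta]$, it follows that $m\ge0.9\,\bar m$. So $\bar m$ doubles from a value $v$ within time $C\varepsilon/v^{l-2}$. The total time to reach $\delta$ is at most $C\varepsilon/m_1^{l-2}$, which is less than $\tau_0$ for large $C_0$. At $m=\delta$ the term $\rho'/\varepsilon$ dominates, so the flow cannot return. ∎

### B.2. Proof of Corollary 6

Let $s$ denote the sigmoid. The Fourier transform of $s'$ is $\pi\omega/\sinh(\pi\omega)>0$, so $\mathbb Es^{(2j+1)}(t)\ne0$ for every $j\ge0$. Hence the odd Hermite coefficients of the sigmoid are nonzero, and so are the even ones of the softplus. In both parts, (2) gives $\rho(m)=\rho(0)+am^l$ with $a\ne0$.

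We also have $\mathbb E[yz]=\mathbb E[y^2z]=0$, so $K\equiv0$. Moreover $\mathbb Ey^2=1+\sigma^2$ and $\mathbb E[y^2(z^2-1)]=2l$.

In part 1, the identity $h'=h(1-h)$ gives
$$\alpha-\beta=\mathbb E\big[h'^3\big(4\,\mathbb Ey^2+3h(3h-1)\big)\big]>0.$$
Also $b_2=l\,\mathbb E[(t^2-1)h'^2]/\alpha<0$, because $h'^2$ decreases in $|t|$.

In part 2, stability follows from Remark 1. We have $\mathbb E[(t^2-1)h'^2]=-\mathbb E[(t^2-1)s']>0$, and $b_2=l/(c_h(1+\sigma^2))$. Apply Theorem 5 if $b_2<1$. Apply Theorem 3(a) and Remark 4 if $b_2>1$. ∎

## Appendix C. Missing Proofs from Section 4

Here we truncate only the response, at $|y|\le\log^{2/3}p$. The bounds (3) still hold. On this range, the density of $z$ given $y$ is within a factor $p^{o(1)}$ of the Gaussian density. Since $k\ge3$, it has mean $0$ and variance $1$.

Put $m_0=p^{-1/2+\eta/(4k)}$, $G_0=G(0,\cdot)$ and $\Gamma(m)=\max_wG(m,w)-\max G_0$. By (2), $\rho(\pm m_0)-\rho(0)=O(m_0^k)=o(\varepsilon m_0^2)$. It suffices to prove
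$$\Gamma(\pm m_0)\le-cm_0^2,$$
since the maximum of $\hat F$ over $|m|\le m_0$ is then interior.

Condition on $\mathcal D$, the responses and the covariates orthogonal to $u^\star$. All statements below hold for $\mathcal D$ in a set of probability $1-o(1)$, by Markov's inequality applied to conditional probabilities. With $t_i=\langle w,x_i\rangle$, define
$$A_i(w)=\frac{\psi_i'}{\sqrt{np}},\qquad\lambda(w)=\frac{\sum_i(t_i\psi'_i-\psi_i'')}{\sqrt{np}},\qquad Q(w)=\frac{\sum_i\psi_i''(z_i^2-1)}{\sqrt{np}}.$$
By Lemma 12, $p\|A(w)\|^2=\alpha+o(1)$ uniformly in $w$. Write $\mathbf z=(z_i)$. By (3), as $m\to0$,
$$G(m,w)=G_0(w)+m\langle A(w),\mathbf z\rangle+\tfrac12m^2\big(Q(w)-\lambda(w)\big)+o(m^2).\tag{9}$$
We compare $\Gamma(m)$ with the convex function
$$\Psi_m(\mathbf z)=\max_w\big[G_0(w)+m\langle A(w),\mathbf z\rangle-\tfrac12m^2\lambda(w)\big]-\max G_0.$$

**Step 1: a symmetric model.** Replace $\mathbf z$ by an independent standard Gaussian vector $\zeta$, keeping $\mathcal D$. The objective is now rotation invariant in law, and (3) and (9) still hold. A global maximizer can be chosen uniformly distributed on the sphere.

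With high probability this maximizer has $|m|\le p^{-1/2}\log p$. Its gradient vanishes and the Hessian is bounded. So in this model $\sup_m\Gamma(m)\le C\log^2p/p=o(m_0^2)$.

**Step 2: the term $Q$ is negligible.** For $|m|\le4m_0$, all maximizers in $\Gamma$ and $\Psi$ lie in the set $\mathcal A=\{G_0\ge\max G_0-Cm_0\}$. Step 1 and (9), at $m=\sqrt{m_0}$, give $\sup_{\mathcal A}\langle A,\zeta\rangle=o(1)$ with high probability. By Gaussian concentration, its conditional mean is also $o(1)$.

For $q=\langle w,w'\rangle$, Lemma 12 gives
$$p\|A(w)-A(w')\|^2=2\sum_{j\ge1}c_j(1-q^j)+o(1),\tag{10}$$
where $c_j$ is the mean squared $j$th Hermite coefficient of $\psi'(y,\cdot)$. Since $\beta>0$, the sum is at least $c(1-|q|)$. By Sudakov's minoration, $\mathcal A$ is covered by $e^{o(p)}$ balls of any fixed radius.

Apply Bernstein's inequality to $Q$ at the centers, and Lemma 12 inside the balls. In both models, for each fixed $\nu>0$, we obtain w.o.p.
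$$|\Gamma(m)-\Psi_m|\le\nu m_0^2/2\qquad\text{for all }|m|\le4m_0.\tag{11}$$

**Step 3: a barrier in the symmetric model.** Fix $m\in[m_0,2m_0]$. We claim that $\mathbb E\Psi_m(\zeta)\le-\nu m^2$ for a small constant $\nu$. By (11) and the uniform law of the maximizer, the set
$$\mathcal S=\Big\{\zeta:\ \Psi_m(\zeta)>\sup_{|m'|\le m/2}\Psi_{m'}(\zeta)+\nu m^2\Big\}$$
has Gaussian measure at most $e^{-pm^2/20}$.

Suppose the claim fails. The function $\Psi_m$ is $Cm/\sqrt p$-Lipschitz. So on a set of measure at least $1/2$ we have $\Psi_m\ge-2\nu m^2$, and $\Psi_{m'}\le\nu m^2$ for all $|m'|\le2m$. On this set, testing $\Psi_{2m}$ at the maximizer for $\Psi_m$ gives $\langle\zeta,\nabla\Psi_m\rangle\le Cm^2$.

Consider the map
$$\zeta\mapsto\zeta+\frac{10\nu p}{\alpha}\nabla\Psi_m(\zeta),$$
where $\nabla\Psi_m=mA(w)$ at the maximizing $w$. It raises $\Psi_m$ by at least $(10-o(1))\nu m^2$. It raises each $\Psi_{m'}$ with $|m'|\le m/2$ by at most $(5+o(1))\nu m^2$. So it sends our set into $\mathcal S$.

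By convexity, the map does not decrease distances. On our set, it lowers the Gaussian density by a factor of at most $e^{C\nu pm^2}$. Hence $\mathcal S$ has measure at least $\frac12e^{-C\nu pm^2}$. For small $\nu$ this is a contradiction.

**Step 4: comparison.** Let $\pi_i$ be the density of $z_i$ given $y_i$, and let $s_i=\pi_i(z_i)^{-1}\int_{z_i}^\infty v\,\pi_i(v)\,dv$ be its Stein kernel. Then $\mathbb E[z_i\phi(z_i)\mid y_i]=\mathbb E[s_i\phi'(z_i)\mid y_i]$ for Lipschitz $\phi$. Also $\mathbb E[s_i\mid y_i]=1$, and $0\le s_i\le p^{o(1)}$ on the truncation range.

Fix a small $\nu_1>0$ and an $n^{-3}$-net of the equator. We claim that w.o.p., for all $w,w'$ in the net,
$$\sum_i(s_i-1-\nu_1)\big(A_i(w)-A_i(w')\big)^2\le0.\tag{12}$$
To see this, put $\Delta=\psi'(y,\langle w,x\rangle)-\psi'(y,\langle w',x\rangle)$. If $\psi'$ is even in $t$, we may assume $q\ge0$. Otherwise some $c_j$ with odd $j$ is positive. In both cases the series in (10) gives $\mathbb E\Delta^2\ge c\|w-w'\|^2$, while $|\Delta|\le B|\langle w-w',x\rangle|$.

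Thus, unconditionally, $(s-1-\nu_1)\Delta^2/\mathbb E\Delta^2$ has mean $-\nu_1$ and subexponential norm $p^{o(1)}$. Since $n\ge p^{1+\eta}$, Bernstein's inequality and a union bound give (12).

Replace the maximum in $\Psi_{\pm m_0}$ by a soft maximum over the net at inverse temperature $p^3$. The expected error is $o(m_0^2)$. Evaluate it at $\sqrt r\,\mathbf z+\sqrt{(1-r)(1+\nu_1)}\,\zeta$, for $r\in[0,1]$. By Stein's identity, the derivative of its expectation in $r$ is $p^3m_0^2/4$ times the expected Gibbs average of the left side of (12). This is at most $e^{-cp}$. With $m=m_0\sqrt{1+\nu_1}$, Step 3 gives
$$\mathbb E\Psi_{\pm m_0}(\mathbf z)\le\mathbb E\Psi_m(\zeta)+C\nu_1m_0^2+o(m_0^2)\le-cm_0^2.$$

Each relevant $\pi_i$ is a bounded perturbation of the Gaussian, so it has Poincaré constant $p^{o(1)}$. Hence $\operatorname{Var}\Psi_{\pm m_0}(\mathbf z)\le p^{o(1)}m_0^2/p=o(m_0^4)$. Chebyshev's inequality and (11), with a smaller $\nu$, finish the proof. ∎

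## Appendix D. Concentration Results

**Lemma 12** *Let $\theta=(\theta_1,\theta_2,\theta_3)$ range over a subset of a product of unit balls in $\mathbb R^p$. Suppose the functions $f_\theta(Y,x)$ satisfy*
$$|f_\theta|\le B\Big(1+\sum_j\langle\theta_j,x\rangle^2\Big),\qquad|f_\theta-f_{\theta'}|\le B(1+\|x\|)^3\|\theta-\theta'\|,$$
$$\mathbb Ef_\theta^2\le C,\qquad\mathbb E(f_\theta-f_{\theta'})^2\le C\|\theta-\theta'\|^2.$$
*Put $Z_\theta=(np)^{-1/2}\sum_i(f_\theta(Y_i,x_i)-\mathbb Ef_\theta)$. Then w.o.p., for all $\theta,\theta'$,*
$$|Z_\theta|\le C,\qquad|Z_\theta-Z_{\theta'}|\le C\|\theta-\theta'\|^{1/2}+o(1).$$

**Proof** Take $2^{-j}$-nets of size $e^{Cp(j+1)}$, for $0\le j\le10\log_2n$. Consider two points from nets $j$ or $j+1$ at distance at most $4\cdot2^{-j}$. Their increment has variance at most $C4^{-j}$ and subexponential norm at most $B$. Splitting at level $CB\log n$ verifies Bernstein's moment condition with these two parameters, after enlarging $B$. A union bound gives, w.o.p. for all such pairs,
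$$|Z_\theta-Z_{\theta'}|\le C2^{-j}\sqrt{j+1}+B\varepsilon(j+1).$$
The same argument gives $|Z_\theta|\le C$ on the coarsest net. Now sum along chains. The pointwise Lipschitz bound handles the last link, since $\max_i\|x_i\|\le3\sqrt p$ w.o.p. ∎

**Lemma 13** *Let $\Lambda$ be a diagonal $n\times n$ matrix with $\|\Lambda\|\le B$ and $\operatorname{tr}\Lambda^2/n\to\beta>0$. Let $X$ be a standard Gaussian $n\times D$ matrix, $D=p-2$, and put $W=(X^\top\Lambda X-\operatorname{tr}\Lambda\cdot I)/\sqrt{np}$. Condition on $X^\top e=b$, where $\|e\|=1$ and $\|b\|\le C\sqrt p$. For each fixed $\eta>0$:*

1. *$\|W\|\le2\sqrt\beta+\eta$ w.o.p.*
2. *For each Lipschitz $\phi$, with probability $1-e^{-\omega(p)}$, the average $D^{-1}\operatorname{tr}\phi(W)$ is within $\eta$ of the integral of $\phi$ against the semicircle law of variance $\beta$.*

**Proof** The conditioned matrix has the law of $X+e(b-X^\top e)^\top$. Outside an event of probability $e^{-\omega(p)}$, both $\|X^\top e\|$ and $\|X^\top\Lambda e\|$ are at most $B\sqrt p$. Conditioning then changes $W$ by at most $B\varepsilon$ in norm, so we may ignore it.

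Split the columns of $X$ into $J$ nearly equal blocks $X_j$. Above the diagonal, block column $j$ of $W$ equals
$$\Sigma_j^{1/2}Z_j/\sqrt p,\qquad\Sigma_j=X_{<j}^\top\Lambda^2X_{<j}/n,$$
where $Z_j$ is a standard Gaussian matrix independent of $X_{<j}$. The $Z_j$ are therefore independent. Complete the blocks $\sqrt{\beta/p}\,Z_j$ to a GOE matrix $W_0$ by adding independent diagonal blocks.

Bernstein's inequality and a net show that, w.o.p., $\|\Sigma_j-\beta I\|\le B\varepsilon$ and every diagonal block of $W$ and $W_0$ has norm at most $C/\sqrt J$. Hence $\|W-W_0\|\le C/\sqrt J+o(1)$. Taking $J$ large, the standard GOE results give part 1 and convergence in probability in part 2.

Finally, $X\mapsto D^{-1}\operatorname{tr}\phi(W)$ is $B/p$-Lipschitz on $\{\|X\|\le2\sqrt n\}$, a set of probability $1-e^{-cn}$. Gaussian concentration bounds the probability of a deviation $\eta$ by $2e^{-c\eta^2p^2/B}+e^{-cn}=e^{-\omega(p)}$. ∎
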